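# The price of unlimited depth in neural time-varying parameter models: The ANN-GARCH case

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ANN-GARCH process of Dufays and Nongni (2018), the volatility parameters are driven by factors, each computed by a chain of layers with one logistic node per layer. We measure the complexity of this architecture when neither the depth nor the hidden weights are restricted. The set of all chains has $L^2[0,1]$ metric entropy asymptotic to $(\ln 1/\varepsilon)^3/(3\pi^2)$. One hidden layer with $O((\ln 1/\varepsilon)^2)$ nodes reproduces any chain within $\varepsilon$, and this order is optimal. For inference we assume Gaussian innovations, bounded output weights, an ARCH coefficient bounded away from 0 and 1, and conditions on the tails and spread of the inputs. For a fixed number of inputs, the minimax marginal likelihood penalty with $T$ observations is then asymptotic to $(\ln T)^3/(24\pi^2)$ per factor. Unpenalized maximum likelihood over all depths has average loss $O_P((\ln T)^3/T)$. The cubic order of the entropy persists for analytic sigmoids with a regular negative Schwarzian derivative. It jumps to $1/\varepsilon$ if that derivative is positive somewhere.

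**JEL classification:** C11, C14, C22, C45, C58

**Keywords:** GARCH, Deep neural network, Marginal likelihood, Metric entropy, Time-varying parameters

## 1 Introduction

Risk measures and option prices rest on volatility forecasts, and the usual tool for producing them is the GARCH model (Engle, 1982; Bollerslev, 1986). Its coefficients are constant, which is hard to defend over long samples. Smooth transition models let them respond to observed variables through one layer of logistic functions (Luukkonen et al., 1988; Medeiros and Veiga, 2009).

Dufays and Nongni (2018) replace this layer by a deep artificial neural network (ANN), appealing to universal approximation and to the benefits of depth. To keep the weights identified, they build the network from *chains*, that is, stacks of layers with one node each. They study up to three layers and choose among them by the marginal log-likelihood (MLL). This leaves open the question behind their model: how much does depth add, and how much does it cost?

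We answer both parts for all depths and all hidden weights at once.

- The set of all chains has metric entropy asymptotic to $(\ln 1/\varepsilon)^3/(3\pi^2)$ (Theorem 1).
- Depth can be traded for very little width. One layer with of order $(\ln 1/\varepsilon)^2$ nodes is sufficient, and in the worst case necessary, to match a chain within $\varepsilon$ (Theorem 2).
- In the Gaussian model of Section 2, whose output layer is bounded, and under the input conditions of Section 4, the best worst-case MLL penalty is asymptotic to $(\ln T)^3/(24\pi^2)$ per factor (Theorem 3).
- In the same setting, the likelihood can be maximized over all depths with no penalty, and the resulting rate is nearly parametric (Theorem 4).
- The phenomenon depends on the sign of the Schwarzian derivative of the activation function (Theorem 5).

The statistical results need no stationarity, mixing or identification condition.

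Existing complexity bounds restrict either the depth or the weights. Karpinski and Macintyre (1997) allow any weights, but their VC bound for a chain with $\ell$ layers is $O(\ell^4)$. Golowich et al. (2018) and Nakhleh and Nowak (2026) control the effect of depth through norm constraints. The only earlier bound we know that is free of both restrictions uses the monotonicity of chains and gives entropy $O(1/\varepsilon)$. In the volatility literature, Deng et al. (2026) obtain nonparametric rates for Hölder recursions, with a network whose size is tuned to $T$. The width of one node is essential to our results: logistic networks of width two and unlimited depth are dense in $L^2[0,1]$ (Shin et al., 2025).

Several of our tools come from other fields. Complex continuation of networks was used for identification by Fefferman (1994) and Vlačić and Bölcskei (2021). Controlling long compositions through injective holomorphic inverses, or through the Schwarzian derivative, is classical in one-dimensional dynamics (de Melo and van Strien, 1993; Kozlovski and Sands, 2009). Generating such maps from cones of vector fields is due to Loewner (1964). The entropy of analytic classes goes back to Kolmogorov and Tikhomirov (1961); see Allard and Bölcskei (2024) for the ellipsoid method. The passage from entropy to predictive risk follows Yang and Barron (1999). We combine these ideas with matching upper and lower estimates for a logarithmic energy on a strip, which produce the exact constant.

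Section 2 defines the model and computes the entropy. Section 3 reduces the network to one layer. Section 4 deals with inference, Section 5 with other activation functions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model definition and theoretical results

### 2.1 Model specification

Let $f(x)=(1+e^{-x})^{-1}$. The ANN-GARCH process can be written as

$$y_t=\sigma_t\eta_t,\qquad \sigma_t^2=(1-\alpha)(1-\tilde\beta_t)\bar\omega_t+(1-\alpha)\tilde\beta_t\sigma_{t-1}^2+\alpha y_{t-1}^2, \tag{1}$$

where $\bar\omega_t=-\ln f(z_{1t})$ and $\tilde\beta_t=f(z_{2t})$. The minus sign, absent from the original formula, makes $\bar\omega_t$ positive. The pair $z_t=(z_{1t},z_{2t})$ is computed by an ANN from inputs $x_t\in\mathbb R^d$.

The recursion starts from a known $\sigma_0>0$ and $y_0=\sigma_0\eta_0$. Let $\mathcal F_t$ be generated by the returns and inputs up to date $t$, and be trivial for $t<0$. Given $\mathcal F_{t-1}$, the input $x_t$ follows a conditional law that does not involve the model parameters. It may be a function of past returns. The innovation $\eta_t$ is $N(0,1)$ and independent of $(\mathcal F_{t-1},x_t)$.

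### 2.2 ANN structure

**Definition 1.** A *chain* is a function $g=f_\ell\circ\cdots\circ f_1$ on $\mathbb R$, where $f_j(x)=f(\omega_jx+b_j)$. We write $\mathcal G$ for the set of all chains, with any depth $\ell\ge1$ and any real $\omega_j,b_j$.

The network outputs are

$$z_{jt}=\gamma_{j0}+\sum_i\gamma_{ji}\tilde x_{ti},\qquad j=1,2. \tag{2}$$

The *multiple factor structure* has $d$ factors $\tilde x_{ti}=g_i(x_{ti})$, with $g_i\in\mathcal G$. The *one factor structure* has a single factor $g(w'x_t)$, with $g\in\mathcal G$ and $w\in\mathbb R^d$.

Fix one structure and constants $\alpha_0\in(0,1/2)$ and $B>0$. The parameter set $\Theta$ consists of all specifications with

$$\alpha_0\le\alpha\le1-\alpha_0,\qquad \sum_{i\ge0}|\gamma_{ji}|\le B\quad(j=1,2). \tag{3}$$

Nothing is imposed on the hidden layers, so $\Theta$ contains arbitrarily abrupt transitions as well as smooth ones. The law of the sample under $\theta\in\Theta$ is denoted by $P_\theta$.

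### 2.3 Model properties

Let $N(\varepsilon,\mathcal G,\mu)$ be the number of $L^2(\mu)$ balls of radius $\varepsilon$ needed to cover $\mathcal G$. Throughout, $L=\ln(1/\varepsilon)$, and all statements are for small $\varepsilon$ and large $T$. The constants $c,C>0$ may change from line to line.

**Theorem 1.** *There is an absolute constant $C$ such that, for every probability measure $\mu$ on $\mathbb R$,*

$$\ln N(\varepsilon,\mathcal G,\mu)\le\frac{L^3}{3\pi^2}+CL^2\ln L.$$

*If $\mu$ dominates a positive multiple of Lebesgue measure on some interval, then*

$$\ln N(\varepsilon,\mathcal G,\mu)=\frac{L^3}{3\pi^2}+O(L^2\ln L).$$

*Proof.* See Appendix A. □

A regular parametric family has entropy of order $L$. Monotone functions with values in $[0,1]$ have entropy of order $e^L$. Chains of unlimited depth are thus much closer to the former.

## 3 Reduction of the model to one hidden layer

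Let $n(\varepsilon)$ be the smallest $n$ such that every chain is within $\varepsilon$, uniformly on $\mathbb R$, of some function $c_0+\sum_{j=1}^nc_jf(a_jx+b_j)$. The coefficients of this function are unrestricted.

**Theorem 2.** *There are absolute constants such that $cL^2\le n(\varepsilon)\le CL^2$. Moreover, for every $\theta\in\Theta$, each factor can be replaced by one hidden layer with at most $C(\ln T)^2$ nodes so that the law of the $T$ observations moves by at most $1/T$ in total variation.*

*Proof.* See Appendix A. □

Hence no test based on $T$ observations can separate a deep ANN-GARCH process from a suitable one-layer process of this size.

## 4 Shrinkage priors and estimation

### 4.1 Conditions on the inputs

Since chains can mimic thresholds, the inputs must not pile up at one point, as in smoothed online learning (Haghtalab et al., 2020). Fix $K<\infty$, $\delta\in(0,1]$ and an integer $m\ge1$.

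**Assumption 1.** *For all $t\ge1$, $i\le d$, $b\in\mathbb R$ and $r>0$,*

$$\mathbb E|x_{ti}|^\delta\le K,\qquad P(|w'x_t-b|\le r\mid\mathcal F_{t-m})\le Kr^\delta .$$

*Here $w$ is any coordinate vector in the multiple factor structure, and any unit vector in the one factor structure.*

The next condition is used only for lower bounds.

**Assumption 2.** *There is a box $Q\subset\mathbb R^d$ of positive volume such that, for $t\ge2m$, the law of $x_t$ given $\mathcal F_{t-m}$ dominates $\kappa_t$ times Lebesgue measure on $Q$. The variable $\kappa_t>0$ is $\mathcal F_{t-m}$-measurable and $\mathbb E\kappa_t^{-\delta}\le K$.*

Both assumptions hold, uniformly in $\theta$, for an exogenous stationary Gaussian VAR(1) with nonsingular innovations. They also hold for $x_t=y_{t-1}$, with $m=2$. In the multiple factor structure, rolling averages of past squared returns satisfy Assumption 1 with $m=2$ and $\delta=1/2$. The last two claims follow from conditional normality and the bounds $\sigma_t^2\ge c$ and $\mathbb E\sigma_t^2\le C$ of Lemma 5.

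### 4.2 Selection of the network

Let $\mathcal L_T(\theta)$ be the Gaussian log-likelihood of $y_1,\dots,y_T$ computed from (1). A forecasting rule gives a density $p_t$ for $y_t$ based on $(\mathcal F_{t-1},x_t)$. Its out-of-sample log score is $\mathrm{LS}_T=\sum_{t=1}^T\ln p_t(y_t)$. For the Bayesian rule with prior $\Pi$, this score equals $\mathrm{MLL}_T=\ln\int e^{\mathcal L_T}d\Pi$. The minimax penalty is

$$\mathcal R_T=\inf_{\text{rules}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta[\mathcal L_T(\theta)-\mathrm{LS}_T].$$

We say that $\theta$ *uses at most $s$ inputs* if the weights $\gamma_{ji}$ (multiple factors) or $w_i$ (one factor) vanish outside a set of $s$ inputs.

**Theorem 3.** *Let Assumption 1 hold under every $P_\theta$.*

*(i) There is a prior on $\Theta$, independent of $T$, such that every $\theta$ using at most $s\in\{1,\dots,d\}$ inputs satisfies*

$$\mathbb E_\theta[\mathcal L_T(\theta)-\mathrm{MLL}_T]\le k\left\{\frac{(\ln T)^3}{24\pi^2}+C(\ln T)^2\ln\ln T\right\}+Cs\ln(dT).$$

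*Here $k=s$ for multiple factors and $k=1$ for one factor. The constant $C$ and the threshold on $T$ depend only on $\alpha_0,B,\sigma_0,K,\delta$.*

*(ii) If $d$ is fixed and Assumption 2 also holds under every $P_\theta$, then*

$$\mathcal R_T=k\,\frac{(\ln T)^3}{24\pi^2}+O\big((\ln T)^2\ln\ln T\big),$$

*with $k=d$ for multiple factors and $k=1$ for one factor.*

*Proof.* See Appendix A. □

A regular model pays $\frac12\ln T$ per parameter (Clarke and Barron, 1990). All depths together therefore cost as much as $(\ln T)^2/(12\pi^2)$ parameters per factor. Irrelevant candidate inputs enter only through $\ln d$.

### 4.3 Model estimation

We compare two volatility paths by

$$\mathcal D_T(\theta,\theta_0)=\sum_{t=1}^T\ln\cosh\ln\frac{\sigma_t(\theta)}{\sigma_t(\theta_0)}.$$

This loss is quadratic for small errors in log-volatility and linear for large ones.

**Theorem 4.** *Let $d$ be fixed and let the law of the data satisfy Assumption 1.*

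*(i) Suppose that $\mathbb E|y_t|^\delta\le K$ for all $t$. The model may be misspecified. For each $T$ there is a forecasting rule, depending on the law only through $K,\delta,m$, such that with probability at least $1-C/T$,*

$$\mathrm{LS}_T\ge\sup_{\theta\in\Theta}\mathcal L_T(\theta)-C(\ln T)^3 .$$

*(ii) Suppose that the law is $P_{\theta_0}$ with $\theta_0\in\Theta$. With probability at least $1-C/T$,*

$$\mathcal L_T(\theta)-\mathcal L_T(\theta_0)+\mathcal D_T(\theta,\theta_0)\le C(\ln T)^3\quad\text{for all }\theta\in\Theta.$$

*On this event, any $\hat\theta$ with $\mathcal L_T(\hat\theta)\ge\sup_\Theta\mathcal L_T-1$ satisfies $T^{-1}\mathcal D_T(\hat\theta,\theta_0)\le C(\ln T)^3/T$.*

*Proof.* See Appendix A. □

Part (i) limits overfitting. Whatever in-sample fit is obtained by adding layers can be reproduced out of sample, up to $C(\ln T)^3$.

## 5 Other activation functions

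Call *activation* any real-analytic bijection $\varphi:\mathbb R\to(0,1)$ with $\varphi'>0$. Let $\mathcal G_\varphi$ be the set of chains built with $\varphi$ in place of $f$. The output layer is unchanged. The Schwarzian derivative of a function $h$ is $Sh=h'''/h'-\frac32(h''/h')^2$. Put $q=S(\varphi^{-1})$, so that $q\circ\varphi=-S\varphi/\varphi'^2$.

**Assumption 3.** *$S\varphi<0$ everywhere. There is $c_0\in(0,1)$ such that, for each $y\in(0,1)$, $q$ extends holomorphically to the disc of centre $y$ and radius $c_0q(y)^{-1/2}$, where $|q|\le q(y)/c_0$.*

This holds for the logistic function, where $q=1/(2y^2(1-y)^2)$, and for the Cauchy distribution function, where $q$ is constant. It also holds for the normal distribution function $\Phi$. Indeed, $S\Phi=-1-x^2/2$, and $\Phi$ is injective on a disc of radius $c/(1+|x|)$ around $x$. The claim then follows from Koebe's theorem and Kraus's bound $|Sh|\le6/r^2$ at the centre of a disc of radius $r$ on which $h$ is injective.

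**Theorem 5.** *Let $\varphi$ be an activation, let $\mu$ be uniform on $[0,1]$, and use $\mathcal G_\varphi$ in the model, with $d$ fixed.*

*(i) Under Assumption 3, $\ln N(\varepsilon,\mathcal G_\varphi,\mu)$ is of exact order $L^3$ and Theorem 4 remains true. Under the hypotheses of Theorem 3(ii), $\mathcal R_T$ is then of exact order $(\ln T)^3$.*

*(ii) If $S\varphi>0$ at some point, $\ln N(\varepsilon,\mathcal G_\varphi,\mu)$ is of exact order $1/\varepsilon$. If Assumption 2 holds under every $P_\theta$, then $\mathcal R_T\ge T^{1/3}(\ln T)^{-C}$.*

*Proof.* See Appendix A. □

Case (ii) includes Student distribution functions with less than one degree of freedom, for which $\varphi'^{-1/2}$ is not convex. We do not treat activations with $S\varphi\le0$ that violate Assumption 3.

## 6 Conclusion

We have determined the leading term of the entropy of logistic chains of unlimited depth and, under the conditions of Sections 2 and 4, of the minimax MLL penalty of the ANN-GARCH model. Depth is nearly free in this architecture because it adds so little: one layer of $O((\ln T)^2)$ nodes per factor does the same work.

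The results are asymptotic, and the remainders may dominate at usual sample sizes. The optimal prior comes from a covering argument, and we do not address its computation. We also do not claim that the power of $\ln T$ in the maximum likelihood rate is optimal.

## A Proofs

Let $\mathbb S=\{u\in\mathbb C:|\operatorname{Im}u|<\pi\}$. We use two classical facts (Duren, 1983, Chapter 2). If $\zeta+a_2\zeta^2+\cdots$ is holomorphic and injective on the unit disc, then $|a_2|\le2$ (Bieberbach), and its image contains the disc of centre 0 and radius $1/4$ (Koebe).

### A.1 Entropy of chains

Let $\mathcal U$ be the set of functions $F=f\circ H^{-1}$, where $H$ is holomorphic and injective on $\mathbb S$, maps $\mathbb R$ onto $\mathbb R$, and has $H(0)=0$, $H'(0)=1$. Put $\psi=H''/H'$.

**Lemma 1.** *Every chain has the form $g(x)=g_-+(g_+-g_-)F(\lambda x+b)$, with $g_\pm\in[0,1]$ and $F\in\mathcal U$. For $F\in\mathcal U$,*

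$$|\psi|\le1\ \text{ on }\mathbb R,\qquad|\psi(u)|\le\frac4{\pi-|\operatorname{Im}u|}\ \text{ on }\mathbb S. \tag{4}$$

*Moreover, $F$ is 1-Lipschitz and $|F(x)-\mathbf 1_{x>0}|\le1/|x|$.*

*Proof.* For a constant chain take $g_+=g_-$. Otherwise let $g_\pm=g(\pm\infty)$.

For an open interval $J$, let $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$. The map $f^{-1}(y)=\ln(y/(1-y))$ sends $\mathbb C_{(0,1)}$ conformally onto $\mathbb S$, and sends non-real points to non-real points. Let $J_0=\mathbb R$ and $J_j=f_j(J_{j-1})$. Then $f_j^{-1}$ maps $\mathbb C_{J_j}$ injectively into $\mathbb C_{J_{j-1}}$. Hence $g^{-1}$ is holomorphic and injective on $\mathbb C_{J_\ell}$, and

$$u\mapsto g^{-1}\big(g_-+(g_+-g_-)f(u)\big) \tag{5}$$

is holomorphic and injective on $\mathbb S$. It is an increasing bijection of $\mathbb R$. An affine change of its values gives $H$.

Bieberbach's bound on the largest disc centred at $u$ gives the second inequality in (4). For real $u$, the map $\zeta\mapsto H(u+4\operatorname{artanh}\zeta)$ has normalized second coefficient $2\psi(u)$, which gives the first.

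It follows that $e^{-|u|}\le H'(u)\le e^{|u|}$ and $|H(u)|\le e^{|u|}$ on $\mathbb R$. Both $f'(u)$ and $|f(u)-\mathbf 1_{u>0}|$ are at most $e^{-|u|}$, so the last two claims hold. □

**Lemma 2.** *$\mathcal U$ can be split into at most $e^{\Lambda(\varepsilon)}$ classes of diameter at most $\varepsilon$ in the uniform norm on $\mathbb R$, where $\Lambda(\varepsilon)=L^3/(3\pi^2)+CL^2\ln L$.*

*Proof. (a) Reduction to $\psi$.* Suppose that $F,\tilde F\in\mathcal U$ satisfy

$$\int_{-L}^Le^{-|u|}|\psi-\tilde\psi|\,du\le\tau:=\frac\varepsilon{6L}. \tag{6}$$

Let $|u|\le L$ and let $v$ lie between 0 and $u$. Then $|\ln H'(v)-\ln\tilde H'(v)|\le\tau e^{|v|}\le1$. By (4),

$$|H'(v)-\tilde H'(v)|\le2\tau e^{|v|}\tilde H'(v)\le2\tau e^{|u|}\tilde H'(u).$$

Integrating gives $|H(u)-\tilde H(u)|\le\frac13\varepsilon e^{|u|}\tilde H'(u)$. Since $\tilde H'\ge\tilde H'(u)/e$ on $[u-1,u+1]$, we get $|\tilde H^{-1}(H(u))-u|\le\varepsilon e^{|u|}\le1$. Thus $|F-\tilde F|\le e\varepsilon$ on $H([-L,L])$, and by monotonicity $|F-\tilde F|\le4\varepsilon$ on $\mathbb R$. The factor 4 is absorbed in the remainder of $\Lambda$.

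*(b) An ellipsoid.* Let $a=\pi-1/L$ and $b=\pi/(4a)$. Let $\mathcal H$ be the real Hilbert space with reproducing kernel $\operatorname{sech}(b(u-v))$. The Fourier transform of $\operatorname{sech}(bu)$ is $4a\operatorname{sech}(2a\xi)$. By Plancherel's theorem and (4), the function $\phi=\psi/(u^2+16)$ satisfies

$$\|\phi\|_{\mathcal H}^2=\frac1{8a}\sum_\pm\int_{\mathbb R}|\phi(u\pm ia)|^2du\le CL^2.$$

Define $\mathcal A:\mathcal H\to L^2[-L,L]$ by $\mathcal A\phi=e^{-|u|}\phi$. The left side of (6) is at most $CL^{5/2}\|\mathcal A(\phi-\tilde\phi)\|$. It therefore suffices to cover the image of the unit ball of $\mathcal H$ by balls of radius $2r$, where $r=\varepsilon L^{-6}$.

This image is an ellipsoid with semi-axes $a_i$, where the $a_i^2$ are the eigenvalues of $\mathcal A\mathcal A^*$. Discarding the axes with $a_i\le r$ costs an error of at most $r$. Comparing volumes in the remaining coordinates bounds the number of balls by

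$$\prod_{a_i>r}\frac{3a_i}r\le\det(I+z\mathcal A\mathcal A^*)^{1/2},\qquad z=9L^{12}e^{2L}. \tag{7}$$

*(c) The determinant.* The kernel of $\mathcal A\mathcal A^*$ is $e^{-|u|}\operatorname{sech}(b(u-v))e^{-|v|}$. Fredholm's expansion and Cauchy's determinant formula, in the variables $e^{2bu_i}$, give

$$\det(I+z\mathcal A\mathcal A^*)=\sum_{n\ge0}\frac{z^n}{n!}\int_{[-L,L]^n}\prod_ie^{-2|u_i|}\prod_{i<j}\tanh^2\big(b(u_i-u_j)\big)\,du. \tag{8}$$

We have

$$-\ln|\tanh(bu)|=2\sum_{j\text{ odd}}\frac{e^{-2bj|u|}}j. \tag{9}$$

Let $W(u)$ be this sum restricted to $j\le L$. Then $W(0)\le2\ln L$. Since $b\ge1/4$, its Fourier transform satisfies

$$\widehat W(\xi)=\sum_{j\le L,\ j\text{ odd}}\frac{8b}{4b^2j^2+\xi^2}\ge\frac{\widehat W(0)}{1+4\xi^2},\qquad\widehat W(0)=\pi a-O(1/L).$$

Put $\lambda(u)=(L+8\ln L-|u|)_+$. The $n$th integrand in (8), multiplied by $z^n$, is at most

$$(2L)^{-n}\exp\Big\{2\sum_i\lambda(u_i)-\sum_{i,j}W(u_i-u_j)\Big\},$$

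where the double sum includes $i=j$. With $\nu=\sum_i\delta_{u_i}$, completing the square shows that the exponent equals

$$\frac1{2\pi}\int\Big(2\operatorname{Re}\big(\hat\lambda\bar{\hat\nu}\big)-\widehat W|\hat\nu|^2\Big)\le\frac1{2\pi}\int\frac{|\hat\lambda|^2}{\widehat W}\le\frac{\|\lambda\|_2^2+4\|\lambda'\|_2^2}{\widehat W(0)}=\frac{2L^3}{3\pi^2}+O(L^2\ln L).$$

This bound does not depend on $n$. Summing (8) and using (7) completes the proof. □

The next two lemmas hold for any activation $\varphi$ in the sense of Section 5, including $f$. We use the identity

$$w''=-\tfrac12(Sh)\,w\qquad\text{for }w=|h'|^{-1/2}. \tag{10}$$

Let $\mathcal G^*=\{ag+b:g\in\mathcal G_\varphi,\ a,b\in\mathbb R\}$. This set is closed under composition. Call a function *attainable* on an open interval if it is a locally uniform limit there of members of $\mathcal G^*$. Compositions and locally uniform limits of attainable functions are attainable.

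**Lemma 3.** *Let $v$ be holomorphic near $\overline{\mathbb S}$ and real on $\mathbb R$, with $|v|+(1+|u|)|v'|\le1/10$ on $\overline{\mathbb S}$. Then $F_v=f\circ(\mathrm{id}+v)^{-1}$ is attainable on $\mathbb R$.*

*Proof. (a) Flows.* Call a smooth function $V$ on an open interval $I$ *admissible* if, on each compact subset of $I$, the uniform distance from $\mathrm{id}+\tau V$ to $\mathcal G^*$ is $o(\tau)$ as $\tau\downarrow0$. Composing two such maps shows that admissible functions form a convex cone.

The distance divided by $\tau$ is 1-Lipschitz in $V$ for the uniform norm. Hence smooth locally uniform limits of admissible functions are admissible, and the $o(\tau)$ is uniform over compact families of them.

Now let $V_t(s)$ be smooth on $[0,1]\times I$, with each $V_t$ admissible. Let $s_t(x)\in I$ solve $\partial_ts_t=V_t(s_t)$. If $s_0$ is attainable, then so is $s_1$. Indeed, each step of Euler's scheme with mesh $1/n$ can be replaced by a member of $\mathcal G^*$ with error $o(1/n)$. By Gronwall's inequality the scheme still converges locally uniformly.

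*(b) Basic admissible functions.* Choose $x_0$ with $\varphi''(x_0)\ne0$. For $\tau$ of either sign,

$$\frac{\varphi(x_0+\tau x)-\varphi(x_0)}{\tau\varphi'(x_0)}=x+\tau\frac{\varphi''(x_0)}{2\varphi'(x_0)}x^2+O(\tau^2).$$

So affine maps are attainable, and $\pm1,\pm x,\pm x^2$ are admissible. The flow of $x^2$ gives $x/(1-x)$ on $(-\infty,1)$. After affine changes, every real Möbius map is attainable on each side of its pole.

For any $x_0$, some Möbius map sends $\varphi(x_0+x)$ to $x+S\varphi(x_0)x^3/6+O(x^4)$. Rescaling shows that $S\varphi(x_0)x^3$ is admissible. Moreover, $S\varphi<0$ somewhere. Otherwise, by (10), $\varphi'^{-1/2}$ would be positive and concave on $\mathbb R$, hence constant, and $\varphi$ would be unbounded.

Thus $-x^3$ is admissible. Conjugating by the Möbius map $x=1/(s-p)$ turns $x-\tau x^3$ into $s+\tau/(s-p)+O(\tau^2)$. Therefore $1/(s-p)$ is admissible on $(0,\infty)$ for every $p<0$.

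*(c) A criterion.* Let $U$ be holomorphic near $\overline{\mathbb S}$, real on $\mathbb R$ and $O(1+|u|)$, with $\operatorname{Im}U\ge0$ on the line $\operatorname{Im}u=\pi$. We claim that $V(s)=sU(\ln s)$ is admissible on $(0,\infty)$.

The function $\{V(s)-V(1)-V'(1)(s-1)\}/(s-1)^2$ is holomorphic off $(-\infty,0]$, bounded near 0, and $O(\ln|s|/|s|)$ at infinity. Cauchy's formula on a keyhole contour gives

$$V(s)=V(1)+V'(1)(s-1)+\frac1\pi\int_{-\infty}^0\frac{|p|\operatorname{Im}U(\ln|p|+i\pi)}{(p-1)^2}\,\frac{(s-1)^2}{s-p}\,dp.$$

Here $(s-1)^2/(s-p)$ equals $(p-1)^2/(s-p)$ plus an affine function of $s$. The claim follows from (a) and (b).

Taking $U(u)=u$ shows that $s^n$ is attainable on $(0,\infty)$ for $n\ge1$. Hence $e^x=\lim(1+x/n)^n$ is attainable on $\mathbb R$.

*(d) Conclusion.* Let $H_t(u)=(2-t)u+tv(u)$ and $s_t=\exp\circ H_t^{-1}$, for $t\in[0,1]$. Each $H_t$ is an increasing diffeomorphism of $\mathbb R$. We have $s_0=e^{x/2}$ and $\partial_ts_t=s_tU_t(\ln s_t)$, where

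$$U_t=\frac{u-v}{2-t+tv'}.$$

On $\operatorname{Im}u=\pi$, the imaginary part of $(u-v)(2-t+t\overline{v'})$ is at least $\pi-1/5$. So (c) applies, and $s_1$ is attainable. Finally, $F_v=s_1/(1+s_1)$. □

**Lemma 4.** *$\mathcal G_\varphi$ contains at least $\exp\{L^3/(3\pi^2)-CL^2\ln L\}$ chains at mutual distance at least $\varepsilon$ in $L^2[0,1]$.*

*Proof.* Draw $n=\lfloor L^2/\pi^2\rfloor$ independent points $u_j$ from the density $\rho(u)=(L-|u|)_+/L^2$. Then $\mathbb E(L-|u_1|)=2L/3$. By (9), $-\ln|\tanh(u/4)|$ has integral $\pi^2$. Young's inequality gives

$$-\mathbb E\ln|\tanh((u_1-u_2)/4)|\le\pi^2\|\rho\|_2^2=\frac{2\pi^2}{3L}.$$

Put $B_j(u)=\prod_{i<j}\tanh((u-u_i)/4)$. Some choice of distinct points in $[-L,L]$ therefore satisfies

$$\sum_{j=1}^n\big(L-|u_j|+\ln|B_j(u_j)|\big)\ge\frac{2nL}3-\frac{\pi^2n^2}{3L}=\frac{L^3}{3\pi^2}-O(L). \tag{11}$$

Consider all sums $v=\sum_jc_jB_j$ in which $c_j\in[0,L^{-6}]$ is an integer multiple of $e^{|u_j|-L}/|B_j(u_j)|$. There are at least $L^{-6}e^{L-|u_j|}|B_j(u_j)|$ choices for $c_j$. By (11), the number of sums is as large as stated.

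On $\overline{\mathbb S}$ we have $|\tanh(u/4)|\le1$, and its derivative is at most $e^{-|\operatorname{Re}u|/2}$ in modulus. Thus $|v|+(1+|u|)|v'|\le Cn^2L^{-5}\le C/L$, and Lemma 3 applies.

Let $D=v-\tilde v$ be the difference of two such sums, and let $j$ be the first index at which their coefficients differ. Since $B_i(u_j)=0$ for $i>j$, we have $|D(u_j)|\ge e^{|u_j|-L}$.

As $|D|\le1$ on $\mathbb S$, its Taylor polynomial $P$ of degree $\lceil2L\rceil$ at $u_j$ is within $e^{-2L}$ of $D$ on $I=[u_j-1,u_j+1]$. Expansion in Legendre polynomials gives $\max_I|P|\le CL\|P\|_{L^2(I)}$. Hence $\|D\|_{L^2(I)}\ge ce^{|u_j|-L}/L$.

For $u\in I$, put $x=u+v(u)=\tilde u+\tilde v(\tilde u)$. Then $|D(u)|/2\le|\tilde u-u|\le1$, so

$$|F_v(x)-F_{\tilde v}(x)|=|f(u)-f(\tilde u)|\ge ce^{-|u_j|}|D(u)|.$$

As $\varphi'\ge c$ on $[0,1]$, the functions $\varphi\circ F_v$ are at mutual distance at least $ce^{-L}/L$ in $L^2[-2L,2L]$. They are uniform limits of chains on this interval, because $\varphi\circ\mathcal G^*\subset\mathcal G_\varphi$. Rescaling the interval to $[0,1]$ yields chains at mutual distance at least $e^{-L}L^{-2}$. Applying the construction with $L-2\ln L$ in place of $L$ proves the lemma. □

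**Proof of Theorem 1.** The lower bound follows from Lemma 4 and an affine change of the input.

For the upper bound, use Lemma 1. Round $g_\pm$ to a grid of mesh $\varepsilon$ and replace $F$ by a representative of its class in Lemma 2. For a fixed increasing $F$, the family $\{F(\lambda x+b)\}$ is VC-subgraph of index at most 4. Its $L^2(\mu)$ covering number is therefore at most $C\varepsilon^{-C}$, uniformly in $\mu$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). So $\ln N(C\varepsilon,\mathcal G,\mu)\le\Lambda(\varepsilon)+CL$. □

### A.2 The filter and the reduction to one layer

Put $M=e+\max_{0\le t\le T}y_t^2$. A *filter* is the variance recursion in (1), run on the observed returns, with $\alpha$ as in (3) and any sequence $|z_{jt}|\le B+1$.

**Lemma 5.** *(a) Every filter has $c\le\sigma_t^2\le CM$ for $t\le T$. If $\alpha$ and all the $z_{jt}$ differ by at most $\varepsilon$ between two filters, then $|\ln(\sigma_t^2/\tilde\sigma_t^2)|\le C\varepsilon\ln M$.*

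*(b) There is $p>1$ such that $\|\sigma_t^2\|_p\le C$ and $\|M\|_p\le CT$ under every $P_\theta$.*

*(c) Let $\tilde P$ be the law generated by a filter whose $\tilde z_t$ is a function of $x_t$. Suppose that, on an event $E$, $M\le T^A$ and the coefficients of this filter are within $\varepsilon\le CT^{-1/2}$ of those of $\theta$. Then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(P_\theta,\tilde P)\le C_AT\varepsilon^2(\ln T)^2+CT^2P_\theta(E^c)^{1-1/p}.$$

*Proof.* (a) Write $\sigma_t^2=a_t+\rho_t\sigma_{t-1}^2$, with $\rho_t=(1-\alpha)\tilde\beta_t\le\rho<1$ and $c\le a_t\le CM$. This gives the bounds on $\sigma_t^2$.

Join the two sets of coefficients by a segment. Along it, $\ln a_t$ and $\ln\rho_t$ have derivatives $O(\varepsilon)$. The derivative of $\sigma_t^2$ is then at most

$$C\varepsilon\sum_{j=0}^{t-1}\rho_t\cdots\rho_{t-j+1}\sigma_{t-j}^2$$

in modulus. The $j$th term is at most $\sigma_t^2\min(1,CM\rho^j)$, and these minima sum to at most $C\ln M$.

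(b) We have $\sigma_t^2\le C+\{(1-\alpha)f(B)+\alpha\eta_{t-1}^2\}\sigma_{t-1}^2$. The factor in braces is independent of $\sigma_{t-1}$. Its $L^p$ norm is at most $\|\eta_0^2\|_p-\alpha_0(1-f(B))$, which is below 1 for $p$ close to 1. Minkowski's inequality gives both bounds.

(c) The divergence equals $\frac12\mathbb E_\theta\sum_t(r_t-1-\ln r_t)$, with $r_t=\sigma_t^2/\tilde\sigma_t^2$. By (a), each term is at most $C_A\varepsilon^2(\ln T)^2$ on $E$ and at most $CM$ elsewhere. Apply Hölder's inequality and (b). □

**Proof of Theorem 2.** *(a) A local approximation.* Let $\mathsf R_n=\{|\operatorname{Re}\xi|\le n,\ |\operatorname{Im}\xi|\le1\}$. Let $E$ be a real function on $\mathbb R$ that extends holomorphically near $\mathsf R_6$, with $|E|\le e^L$ on $\mathsf R_6$. Suppose that $|E|\le e^{-2L}$ at all points of $\mathsf R_6\cup\mathbb R$ with $|\operatorname{Re}\xi|\ge4$. We claim that $E$ is within $Ce^{-2L}$, on $\mathbb R$, of a polynomial in $f(\xi)$ of degree at most $CL$.

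Let $\Gamma$ consist of the two horizontal sides of the oriented boundary of $\mathsf R_5$, and put

$$P(y)=\frac1{2\pi i}\int_\Gamma\frac{E(\zeta)f'(\zeta)}{f(\zeta)-y}\,d\zeta.$$

Recall that $f$ is injective on $\mathbb S$. For real $\xi$ and $y=f(\xi)$, apply the residue theorem on $\mathsf R_6$ if $|\xi|\le5.5$, and on $\mathsf R_5$ otherwise. On the part of the contour outside $\Gamma$, the integrand is $O(e^{-2L})$. Hence $|P(f(\xi))-E(\xi)|\le Ce^{-2L}$ on $\mathbb R$.

The set $f(\Gamma)$ is at a fixed positive distance from $[0,1]$. So $P$ is holomorphic and bounded by $Ce^L$ on a fixed neighbourhood of $[0,1]$. Its Chebyshev series converges geometrically, and truncation at degree $CL$ proves the claim.

Next, $f^{(i)}$ is a polynomial in $f$ of degree exactly $i+1$. A polynomial of degree $n$ in $f$ is thus a combination of $1,f,\dots,f^{(n-1)}$. Using finite differences, as in Mhaskar (1996), it is a uniform limit of one-layer networks with the $n$ nodes $f(\xi+i\tau)$, $0\le i<n$.

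*(b) Upper bound.* By Lemma 1 it suffices to treat $F\in\mathcal U$. Put $u_j=j/40$, $x_j=H(u_j)$ and $r_j=H'(u_j)/40$. By Koebe's theorem, $H^{-1}$ is holomorphic on $|x-x_j|<10r_j$, with $|H^{-1}-u_j|<1$. So $|F|\le1$ on this disc. By (4), the ratios $r_{j+1}/r_j$ and $(x_{j+1}-x_j)/r_j$ lie in $[0.97,1.03]$.

Let $\chi_j(x)=\Phi(\sqrt L(x-x_j)/r_j)$ and $J=\lceil40L\rceil$. Then

$$F=\sum_{j=-J}^{J-1}(\chi_j-\chi_{j+1})F+\chi_J+(1-\chi_{-J})F-\chi_J(1-F).$$

The last two terms are $O(e^{-L})$ on $\mathbb R$. Indeed, $F\le e^{1-L}$ to the left of $x_{-J}+4r_{-J}$, and $1-\chi_{-J}\le e^{-8L}$ to its right. The other term is symmetric.

For real $a,b$ we have $|\Phi(a+ib)|\le e^{b^2/2}\Phi(a)$, and likewise for $1-\Phi$. Hence each $(\chi_j-\chi_{j+1})F$ satisfies the hypotheses of (a) in the variable $\xi=(x-x_j)/r_j$. So does $\sqrt L\,\Phi'(\sqrt L\xi)/f'(\xi)$, which is the derivative of $\chi_J$ with respect to $y=f(\xi)$. Integrating its polynomial approximation in $y$ handles $\chi_J$.

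There are $O(L)$ terms, each using $O(L)$ nodes, and the total error is $O(e^{-L})$. Thus $n(\varepsilon)\le CL^2$.

*(c) Lower bound.* Lemma 4 gives $e^{cL^3}$ chains at mutual distance at least $8\varepsilon$. Let $n_0=\lceil\varepsilon^{-2}\rceil$. A monotone function with values in $[0,1]$ is within $\varepsilon$, in $L^2[0,1]$, of its step interpolant on the grid $\{i/n_0\}$. So any two of these chains differ by at least $6\varepsilon$ at some grid point.

Their approximants with $n=n(\varepsilon)$ nodes differ there by at least $4\varepsilon$. They therefore give distinct sign vectors when their grid values are compared with the thresholds $l\varepsilon$, for integers $|l|\le2/\varepsilon$.

As in Bartlett and Williamson (1996), use the $3n+1$ variables $c_j$, $e^{-a_j/n_0}$ and $e^{-b_j}$. After clearing positive denominators, each comparison is the sign of a polynomial of degree at most $Cnn_0$. Any $n_1$ polynomials of degree at most $n_2$ in $n_3$ variables have at most $(Cn_1n_2)^{n_3}$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Since $n\le CL^2$, this gives $cL^3\le CnL$.

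*(d) Total variation.* Approximate each factor within $T^{-2}$. Apply Lemma 5(c) with $E=\{M\le T^A\}$, whose complement has probability at most $CT^{1-A}$. For large $A$ the divergence is at most $T^{-2}$. Pinsker's inequality concludes. □

### A.3 Inference

**Lemma 6.** *Let $A\ge1$, $R=(dT)^A$ and $1/R\le\varepsilon\le T^{-1/2}$. Let $k$ be as in Theorem 3(i). The parameters using at most $s$ inputs can be split into at most $e^{k\Lambda(\varepsilon)}R^{Cs}$ cells. Each cell has exceptional sets $X_1,\dots,X_k\subset\mathbb R^d$, and the following hold.*

*(a) Within a cell, $\alpha$ varies by at most $\varepsilon$, and so do the output weights in $\ell^1$ norm. The $i$th factor varies by at most $C\varepsilon$ at every $x\notin X_i$ with $|x|\le R$.*

*(b) At most $R^{Cs}$ distinct exceptional sets occur.*

*(c) Under Assumption 1, $P(x_t\in X_i\mid\mathcal F_{t-m})\le CR^{-\delta}$ and $P(|x_t|>R)\le Kd^2R^{-\delta}$.*

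*Proof.* By Lemma 1, each factor is $g_-+(g_+-g_-)F(\lambda\iota(x))$, with $\lambda\ge0$, $\iota(x)=w'x+b$ and $|w|^2+b^2=1$. The vector $w$ is supported on one input or on $s$ inputs, according to the structure.

A cell records the set of $s$ inputs, and records $\alpha$ and the output weights to the stated precision. For each factor it also records:

- the class of $F$ in Lemma 2;
- $g_\pm$ within $\varepsilon$;
- $\min(\lambda,R^4)$ within $R^{-3}$;
- a point $(w_0,b_0)$ of a fixed net of the unit sphere, with the same support restriction, within $R^{-8}$ of $(w,b)$.

This gives the count. Define the exceptional set of the factor as

$$X=\{x:|x|\le R,\ |w_0'x+b_0|\le2R^{-3}\}.$$

Then (b) is clear.

If $|x|\le R$ and $x\notin X$, then $|\iota(x)|\ge R^{-3}$ throughout the cell. By the tail bound of Lemma 1, replacing $\lambda$ by $\min(\lambda,R^4)$ changes $F(\lambda\iota(x))$ by at most $1/R$. After this replacement, the argument of $F$ varies by at most $C/R$ within the cell. As $F$ is 1-Lipschitz, (a) follows.

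If $X$ is not empty, then $|w_0|\ge1/(4R)$, so $X$ lies in a slab of half-width $8R^{-2}$. Assumption 1 and Markov's inequality give (c). □

We also need an identity. For a filter with $\tilde\sigma_t$ determined by $(\mathcal F_{t-1},x_t)$,

$$\mathbb E_\theta\exp\tfrac12\big\{\tilde{\mathcal L}_T-\mathcal L_T(\theta)+\tilde{\mathcal D}_T\big\}=1, \tag{12}$$

where $\tilde{\mathcal L}_T$ is its log-likelihood and $\tilde{\mathcal D}_T$ is its loss relative to $\theta$. This follows by successive conditioning, because the Hellinger affinity of $N(0,\sigma^2)$ and $N(0,\tilde\sigma^2)$ is $(\cosh\ln(\tilde\sigma/\sigma))^{-1/2}$.

**Lemma 7.** *Let $d$ be fixed, let Assumption 2 hold under every $P_\theta$, and put $D=2m+3+1/\delta$. Suppose that there are $N$ chains at mutual distance at least $2\varepsilon$ in $L^2[0,1]$, with $1\le\ln N\le T\varepsilon^2(\ln T)^{-D}$. Then*

$$\mathcal R_T\ge(1-C/\ln T)\,k\ln N-C\ln T,$$

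*with $k$ as in Theorem 3(ii).*

*Proof. (a) A finite submodel.* Keep at least $\varepsilon N/2$ chains whose integrals differ by at most $\varepsilon$. The difference of any two then has variance at least $\varepsilon^2$ under the uniform law. Transport these chains affinely to the sides of $Q$.

Let $\Theta_0$ consist of the models with $\alpha=1/2$, $z_2=0$ and $z_1=(B/k)\sum_{i\le k}g_i(x_i)$, where the $g_i$ are retained chains. Since $\varepsilon\ge T^{-1/2}$,

$$k\ln N-C\ln T\le\ln|\Theta_0|\le k\ln N.$$

Fix $\theta\ne\tilde\theta$ in $\Theta_0$ and put $\Delta=(z_1-\tilde z_1)/B$. Then $|\Delta|\le1$. Variances add over independent coordinates, so $\int_Q\Delta^2\ge c\varepsilon^2$.

The difference $e_t=\sigma_t^2-\tilde\sigma_t^2$ satisfies $4e_t=e_{t-1}+\bar\omega_t(\theta)-\bar\omega_t(\tilde\theta)$. Hence $|e_t|\le C$, and

$$\Delta(x_t)^2\le C(e_t^2+e_{t-1}^2),\qquad\ln\cosh\ln(\tilde\sigma_t/\sigma_t)\ge c\,e_t^2/\sigma_t^4. \tag{13}$$

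*(b) Separation along the sample.* Consider the dates $t=2m,3m,\dots$ up to $T$. Call such a date *calm* if $\sigma_{t-m}^2\le\ln T$ and $\kappa_t^{-\delta}\le\ln T$.

Let $\Omega$ be the event that at least half of these dates are calm and that $\max_{t\le T}\eta_t^2\le4\ln T$. It does not depend on $\tilde\theta$. Markov's inequality and the Gaussian tail bound give $P_\theta(\Omega^c)\le C/\ln T$.

On $\Omega$, at a calm date, $\sigma_{t-1}^2$ and $\sigma_t^2$ are at most $(C\ln T)^{m+1}$. Put $\xi_j=\Delta(x_{jm})^2\mathbf 1\{jm\text{ is calm}\}$ and $\bar\xi_j=\mathbb E_\theta[\xi_j\mid\mathcal F_{(j-1)m}]$. By (13) and Assumption 2, on $\Omega$,

$$\mathcal D_T(\tilde\theta,\theta)\ge c(\ln T)^{-2m-2}\sum_j\xi_j,\qquad\sum_j\bar\xi_j\ge cT\varepsilon^2(\ln T)^{-1/\delta}.$$

Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\mathbb E_\theta\exp\sum_j(\bar\xi_j/2-\xi_j)\le1$. Put $V=T\varepsilon^2(\ln T)^{1-D}$. Markov's inequality gives

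$$P_\theta\big(\Omega,\ \mathcal D_T(\tilde\theta,\theta)<cV\big)\le e^{-cV}.$$

Together with (12), this yields $P_\theta(\Omega,\ \mathcal L_T(\tilde\theta)\ge\mathcal L_T(\theta))\le2e^{-cV/2}$.

*(c) Fano's inequality.* We have $V\ge\ln T\ln N$. By a union bound, maximum likelihood over $\Theta_0$ finds $\theta$ except with probability $C/\ln T$. Under the uniform prior on $\Theta_0$, the mutual information between $\theta$ and the data is therefore at least $(1-C/\ln T)\ln|\Theta_0|-\ln2$.

A forecasting rule, combined with the law of $y_0$ and the conditional laws of the inputs, defines a law $\tilde P$. Its penalty at $\theta$ is $\mathrm{KL}(P_\theta,\tilde P)$. The average of these divergences over $\Theta_0$ is at least the mutual information. □

**Proof of Theorem 3.** (i) Use Lemma 6 with $\varepsilon=T^{-1/2}$, and choose a representative in each nonempty cell. The prior draws a sufficiently large horizon $T$ with probability proportional to $T^{-2}$. It then draws $s$ uniformly from $\{1,\dots,d\}$, and finally one of the corresponding representatives uniformly.

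If $\tilde\theta$ represents the cell of $\theta$, then $\mathrm{MLL}_T\ge\mathcal L_T(\tilde\theta)+\ln\Pi(\{\tilde\theta\})$. Hence

$$\mathbb E_\theta[\mathcal L_T(\theta)-\mathrm{MLL}_T]\le k\Lambda(T^{-1/2})+Cs\ln R+\mathrm{KL}(P_\theta,P_{\tilde\theta}).$$

Let $E$ be the event that $M\le T^A$ and that every $x_t$ has norm at most $R$ and avoids the exceptional sets of this cell. Then $P_\theta(E^c)\le CTd^2R^{-\delta}+CT^{1-A}$. Choose $A$ large, depending only on $\delta$ and $p$. Lemma 5(c) bounds the divergence by $C(\ln T)^2$. Substituting $L=\frac12\ln T$ in $\Lambda$ proves (i).

(ii) The upper bound is (i) with $s=d$. For the lower bound take $\varepsilon=(\ln T)^{2+D/2}/\sqrt T$. Lemma 4 supplies $N$ chains at mutual distance at least $2\varepsilon$, with

$$\ln N=\frac{(\ln T)^3}{24\pi^2}-O\big((\ln T)^2\ln\ln T\big).$$

This is below $T\varepsilon^2(\ln T)^{-D}=(\ln T)^4$, so Lemma 7 applies. □

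**Proof of Theorem 4.** In both parts, $M\le T^{4/\delta}$ except with probability $C/T$. For (ii) this uses Lemma 5(b). Apply Lemma 6 with $s=d$, $A=2+4/\delta$ and $\varepsilon=T^{-A}$. All inputs have norm at most $R$, except with probability $C/T$.

If an exceptional set is visited more than $mJ$ times, then $J$ of the visits occur at dates congruent modulo $m$. By successive conditioning, this has probability at most $T^J(CT^{-4})^J$. There are at most $T^C$ exceptional sets. So for a large constant $J$, none is visited more than $mJ$ times, except with probability $C/T$. Let $\Omega$ be the intersection of these three good events.

We now build a finite list $\mathcal E$ of filters that does not depend on the data. Start from the representative of any cell. For each factor, choose at most $mJ$ dates and overwrite the factor at those dates by multiples of $\varepsilon$ in $[0,1]$. All such choices give $\ln|\mathcal E|\le C(\ln T)^3$.

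On $\Omega$, every $\theta\in\Theta$ has coefficients within $C\varepsilon$, at all dates, of some filter in $\mathcal E$. The derivative of the Gaussian log-density with respect to $\ln\sigma_t^2$ is at most $CM$ in modulus, and $\ln\cosh$ is 1-Lipschitz. By Lemma 5(a), passing from $\theta$ to this filter changes $\mathcal L_T$ and $\mathcal D_T$ by at most $CTM\varepsilon\ln M\le1$.

For (i), the Bayesian rule with a uniform prior on $\mathcal E$ has score at least $\max_{\mathcal E}\tilde{\mathcal L}_T-\ln|\mathcal E|$.

For (ii), identity (12), Markov's inequality and a union bound give

$$\tilde{\mathcal L}_T-\mathcal L_T(\theta_0)+\tilde{\mathcal D}_T\le2\ln(T|\mathcal E|)$$

for all filters in $\mathcal E$, except with probability $1/T$. Both claims follow. □

### A.4 Other activation functions

**Proof of Theorem 5.** (i) Lemmas 4 and 7 hold for every activation and give the lower bounds. For the upper bounds, define $H$ from a nonconstant $g\in\mathcal G_\varphi$ by normalizing (5). We show that $|\psi|\le1$ on $\mathbb R$, and that $\psi$ is holomorphic and bounded on a strip, uniformly in $g$.

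Fix a real $u_0$ and put $h(y)=H(u_0+2\operatorname{artanh}y)$ on $(-1,1)$. The function $f(u_0+2\operatorname{artanh}y)$ is Möbius in $y$. Thus $h=h_{\ell+1}$, where $h_1$ is Möbius and each $h_{j+1}$ is an affine image of $\varphi^{-1}\circ h_j$. The chain rule for the Schwarzian derivative gives

$$Sh_1=0,\qquad Sh_{j+1}=Sh_j+q(h_j)h_j'^2. \tag{14}$$

By (10), $w_j=|h_j'/h_j'(0)|^{-1/2}$ is positive and concave on $(-1,1)$. So $|w_j'(0)|\le1$, and $|w_j'/w_j|\le2$ on $[-\frac12,\frac12]$. Since $\frac12Sh_j\le-(w_j'/w_j)'$, we obtain

$$\int_{-1/2}^{1/2}Sh\le8. \tag{15}$$

Put $\Sigma=Sh(0)$ and $r=c_1(1+\Sigma)^{-1/2}$, where $c_1$ is small in terms of $c_0$. We prove by induction that $Sh_j$ is holomorphic on $|y|<r$, with $|Sh_j|\le(4/c_0)Sh_j(0)$. This is trivial for $j=1$.

Suppose that it holds for $j$. Then $r^2|Sh_j|\le4c_1^2/c_0$, so the linear equation (10) extends $w_j$ to the disc with $|w_j-1|\le1/4$. Hence $h_j$ extends with $|h_j'|\le2|h_j'(0)|$. By (14), $q(h_j(0))h_j'(0)^2\le\Sigma$, and so

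$$|h_j(y)-h_j(0)|\le2r|h_j'(0)|\le2c_1\,q(h_j(0))^{-1/2}.$$

By Assumption 3, the last term of (14) is holomorphic on the disc and bounded by $4/c_0$ times its value at 0. This completes the induction.

Cauchy's estimate now gives $Sh\ge\Sigma/2$ on $[-cr,cr]$. By (15), $\Sigma(1+\Sigma)^{-1/2}\le C$. Thus $\Sigma\le C$ and $r\ge c$.

It follows that $h''/h'=-2w_{\ell+1}'/w_{\ell+1}$ is holomorphic and bounded on a fixed disc, with modulus at most 2 at the origin. Returning to $u$ through $y=\tanh((u-u_0)/2)$ gives $|\psi(u_0)|\le1$, and a uniformly bounded extension of $\psi$ to a disc of fixed radius around $u_0$. These discs cover a strip.

The Lipschitz and tail bounds in Lemma 1 used only $|\psi|\le1$. The proof of Lemma 2 applies with a small fixed $a$ in place of $\pi-1/L$, and gives $\Lambda(\varepsilon)=CL^3$. The upper bounds in Theorems 1, 3 and 4 use no other property of chains.

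(ii) Step (b) of Lemma 3 now shows that both $x^3$ and $-x^3$ are admissible. So are both signs of $1/(s-p)$, for every $p<0$. Differentiating in $p$ and applying the Weierstrass theorem shows that these functions, with the constants, span a dense subspace of the continuous functions on any compact subinterval of $(0,\infty)$. Hence every smooth function on $(0,\infty)$ is admissible.

For any increasing smooth diffeomorphism $H$ of $\mathbb R$, use the path $H_t=(1-t)\,\mathrm{id}+tH$ in step (d) of Lemma 3. It shows that $f\circ H^{-1}$ is attainable. The $L^2[0,1]$ closure of $\mathcal G_\varphi$ therefore contains $\varphi\circ F$ for every nondecreasing $F:[0,1]\to[0,1]$. Conversely, all chains are monotone with values in $[0,1]$.

Uniformly bounded monotone functions have $L^2[0,1]$ entropy of exact order $1/\varepsilon$ (Gao and Wellner, 2007). This proves the entropy claim. For the bound on $\mathcal R_T$, apply Lemma 7 with $\varepsilon=T^{-1/3}(\ln T)^{D/3}$ and $\ln N$ between $c/\varepsilon$ and $1/\varepsilon$. □
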